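# EMPIRICAL NTK RANK LIMITS MEMORIZATION, WITH SHARP EXPONENTS 3/2, 2 AND 3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of the empirical neural tangent kernel (NTK) of a ReLU network, also called its batch functional dimension, has been observed to grow with the difficulty of the task the network has learned. It is commonly read as an effective number of parameters. We determine how many arbitrary binary labels a network can fit while this rank stays at most $r$, with no restriction on its width, input dimension or weight norms. Up to logarithmic factors, the answer is: (1) $r^{3/2}$ with one hidden layer, (2) $r^2$ with any fixed larger number of hidden layers, and (3) $r^3$ when the depth is unrestricted. In (2) and (3) we assume that the input gradient is nonzero at the data points. Without this assumption, rank $2$ suffices for any labels on a sphere. We also show that for one hidden layer the exponent falls from $3/2$ to $1$ when the inputs are generic.

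## 1 INTRODUCTION

On a finite batch, the Gram matrix of the NTK (Jacot et al., 2018) has the same rank as the Jacobian of the outputs with respect to the parameters (Grigsby et al., 2022). The paper *Empirical NTK tracks task complexity*, cited below as [ENTK], reports that this rank can be far below both the batch size and the parameter count, and that training on a harder task produces a larger rank. Its theorems are upper bounds: they explain how restricted activation patterns make the rank small.

If the rank measures the task, then a converse should hold. No network, however large, should fit a hard task at small rank. The standard hard task is memorizing arbitrary labels, so we ask:

(1) How many labels can be memorized at rank $r$?

(2) Is the answer about $r$, as it is for a linear model with $r$ parameters?

(3) How does the answer depend on depth?

Two observations show where the difficulty lies:

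(1) The rank describes only one activation region of parameter space. Information stored in the *choice* of region is not counted, and the number of regions grows with the architecture.

(2) The rank is measured on the batch alone, so it does not bound the complexity of the network function elsewhere.

Ignoring logarithms, we prove:

- *One hidden layer memorizes $r^{3/2}$ labels at rank $r$, and no more.* The lower bound holds on an open set of parameters and uses two one-hot encoded features. For generic inputs the bound drops to $r$.

- *At every fixed depth beyond one hidden layer, the capacity is $r^2$.*

- *At unrestricted depth, the capacity is $r^3$.* This holds although the networks may have any number of neurons.

The last two statements require a nonzero input gradient on the batch. The middle one follows quickly from known techniques. The main work is in the other two upper bounds, which use different mechanisms:

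- *Low rank forces relations among activation patterns.* In a shallow network, about $\sqrt r$ mixtures of the patterns determine the output, and each mixture can be recovered from about $r$ real numbers.

- *Low rank lets one decode a deep network without running it.* Each row of the Jacobian is one of exponentially many candidates. Tests specified by $O(r^2)$ real numbers reduce these to at most $r$ alternatives at a time.

## 2 RELATED WORK

**Functional dimension as a complexity measure:** Batch functional dimension was introduced by Grigsby et al. (2022). Bona-Pellissier et al. (2024) study it as an implicit regularizer and relate it, for shallow networks, to the number of linear regions met by the sample. Grigsby & Lindsey (2024) prove that functional dimension is almost everywhere a lower bound for a local pseudodimension, and conjecture equality. Finkel et al. (2026) compare functional dimension with the dimension of a pattern variety. These comparisons concern a fixed parameter or fixed activation patterns. We count over all parameters, patterns and widths at once.

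**Memorization and VC dimension:** ReLU networks with $W$ weights and $L$ layers have VC dimension $O(WL\log W)$, and this is nearly tight (Bartlett et al., 2019). Memorization with few neurons or weights is studied by Yun et al. (2019), Vardi et al. (2022) and Yang & Yang (2026). The upper bounds on capacity in this literature grow with the architecture. We borrow the method of counting signs of polynomials (Warren, 1968; Goldberg & Jerrum, 1995), as well as layer-by-layer counting and bit extraction (Bartlett et al., 1998; 2019).

**Low rank and compression:** Oymak et al. (2019) and Suzuki et al. (2020) derive norm-dependent generalization bounds from approximately low-rank Jacobians, weights or covariances. Lossless removal of linearly dependent neurons appears in Serra et al. (2020). Karhadkar et al. (2023) study the rank of the shallow Jacobian on generic data, and Appendix C uses a similar specialization argument. Appendix A uses an argument of Flanders (1962) on spaces of matrices, and a minimization in the spirit of Hamidoune (1996).

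## 3 BACKGROUND AND NOTATION

### 3.1 ReLU networks on a finite batch

We consider fully connected networks $F$ of architecture $(n_0,\dots,n_L|1)$, with biases, activation $\sigma(t)=\max\{0,t\}$ and an affine output layer. A *batch* is a set $Z\subset\mathbb R^{n_0}$ of $m\ge2$ points. We always assume that no hidden pre-activation vanishes on $Z$, so that the empirical NTK is defined.

All functions are restricted to $Z$ and multiplied pointwise. For subspaces $S,A\subseteq\mathbb R^Z$, the span of their products is $SA$. A hidden neuron $\nu$ has a pre-activation $z_\nu$, a *gate* $s_\nu=\mathbf 1[z_\nu>0]$ and an activation $a_\nu=s_\nu z_\nu$. Its backpropagated signals are
$$\gamma_\nu=\partial F/\partial a_\nu,\qquad \delta_\nu=\partial F/\partial z_\nu=s_\nu\gamma_\nu .$$

Let $A^0$ be the space of affine functions and $\Delta^{L+1}$ the space of constants. For $1\le\ell\le L$ put
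$$A^\ell=\operatorname{span}\{1,\ a_\nu:\nu\text{ in layer }\ell\},\qquad \Delta^\ell=\operatorname{span}\{\delta_\nu:\nu\text{ in layer }\ell\}.$$
If $\nu$ is in layer $\ell$, then $z_\nu\in A^{\ell-1}$ and $\gamma_\nu\in\Delta^{\ell+1}$.

### 3.2 Rank and capacity

By the chain rule, the column space of the parameter Jacobian is
$$V=\sum_{\ell=0}^{L}\Delta^{\ell+1}A^\ell. \tag{1}$$
The *rank* of the network on $Z$ is $\dim V$. It equals the rank of the empirical NTK.

**Definition 3.1.** *A network is* live *on $Z$ if $\nabla_xF(x)\neq0$ for all $x\in Z$. For $1\le L\le\infty$, let $\Pi_L(Z,r)$ be the number of sign vectors on $Z$ of live networks with at most $L$ hidden layers, arbitrary widths and rank at most $r$. The* capacity *$\mathrm{Cap}_L(r)$ is the largest size of a batch, in any input dimension, on which these sign vectors include all of $\{\pm1\}^Z$.*

In a live network, each layer has a nonzero $\delta_\nu(x)$ at each $x\in Z$. A generic element of $\Delta^\ell$ is therefore nowhere zero, and (1) gives
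$$\dim A^\ell\le\dim V\qquad(0\le\ell\le L). \tag{2}$$

### 3.3 Counting sign vectors

**Lemma 3.2** (Warren, 1968; Goldberg & Jerrum, 1995)**.** *A list of $T\ge1$ real polynomials of degree at most $D\ge1$ in $P$ variables has at most $(8eDT)^P$ sign vectors in $\{-1,0,1\}^T$.*

Logarithms are natural and all implied constants are absolute. Since the rank never exceeds $m$, we may assume $r\le m$ when bounding $\Pi_L(Z,r)$.

## 4 RANK AND MEMORIZATION CAPACITY

**Theorem 1.** *There are constants $c,C>0$ such that, for $r\ge16$,*
$$c\,r^{3/2}\le \mathrm{Cap}_1(r)\le C\,r^{3/2}\log^2r,$$
*and, for $2\le L\le\infty$,*
$$c\,r^2\min\{L,r\}\le \mathrm{Cap}_L(r)\le C\,r^2\min\{L^2,r\}\log r .$$
*In particular, $c\,r^3\le\mathrm{Cap}_\infty(r)\le C\,r^3\log r$.*

The lower bounds are proved in Section 5. The upper bounds follow from Theorem 2, Proposition 4.2 and Theorem 3 below, because $2^m\le m^\kappa$ implies $m=O(\kappa\log\kappa)$ for $\kappa\ge2$.

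### 4.1 One hidden layer

**Theorem 2.** *For every batch and $r\ge2$, we have $\log\Pi_1(Z,r)=O(r^{3/2}\log r\log m)$. The bound also holds if networks that are not live are counted.*

There can be order $r$ independent gates, each a halfspace in dimension of order $r$. Listing them would cost $r^2$ bits, so the proof in Appendix A never lists them. It records each gate only on a small affine subspace, and recovers the output by solving a linear system at each data point.

The superlinear capacity requires algebraic dependence among the inputs.

**Proposition 4.1.** *For Lebesgue almost every batch of $m$ points in $\mathbb R^{n_0}$, we have $\log\Pi_1(Z,r)=O(r\log m)$ for all $r\ge1$.*

The proof is in Appendix C.

### 4.2 Fixed depth

**Proposition 4.2.** *For every batch, $\log\Pi_L(Z,r)=O(L^2r^2\log(Lm))$.*

*Proof.* By (2), each layer contains at most $r-1$ neurons that span $A^\ell$ together with $1$. Keep these and rewrite the weights of the next layer accordingly. Replace the inputs by a fixed basis of $A^0$. This preserves $F$ on $Z$ and leaves at most $(L+1)r^2$ parameters. Once the gates of the earlier layers are fixed, the pre-activations of a layer on $Z$ are at most $mr$ polynomials of degree at most $L+1$ in these parameters. Apply Lemma 3.2 once per layer, including the output layer. $\square$

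### 4.3 Unrestricted depth

**Theorem 3.** *For every batch, $\log\Pi_\infty(Z,r)=O(r^3\log m)$.*

Pruning each layer does not prove this, because the number of layers is unbounded. Appendix B instead divides the neurons into at most $r$ consecutive phases, during each of which a partial sum of (1) stays constant. It then reconstructs the activations one phase at a time.

The three counting bounds also limit approximate fitting of noise.

**Corollary 4.3.** *Suppose the labels on $Z$ are independent and each takes both values with probability at least $\epsilon$. With probability at least $1-\alpha$, every live network with at most $L$ hidden layers and rank at most $r$ has training error at least*
$$\epsilon-\sqrt{\frac{\log\Pi_L(Z,r)+\log(1/\alpha)}{2m}} .$$

*Proof.* Apply Hoeffding's inequality to each sign vector and take a union bound. $\square$

Thus, on *every* batch, a live network that beats chance on random labels by a fixed amount needs rank at least $m^{2/3}$, $m^{1/2}$ or $m^{1/3}$ in the three depth regimes, up to logarithms.

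## 5 EXTREMAL NETWORKS

Write $e_i$ for the standard basis vectors.

**One hidden layer:** Let $Z=\{(e_i,e_j):i\le k^2,\ j\le k\}$, with input coordinates $(x,x')$ and arbitrary labels $y_{ij}\in\{\pm1\}$. Let $N_i$ be the number of positive labels in row $i$. Define
$$z_0=\sum_i\left(2N_i+\tfrac12\right)x_i,\qquad z_l=x'_l+2\sum_iy_{il}x_i\quad(1\le l\le k),$$
and $F=\sum_{l=1}^k\sigma(z_l)-\sigma(z_0)$.

At $(e_i,e_j)$, neuron $l\ge1$ is active exactly when $y_{il}=1$. Hence $F(e_i,e_j)=y_{ij}/2$. Also $\partial F/\partial x_i=-1/2$ there, so the network is live.

Every gate depends only on $i$. So $V$ lies in the span of the functions of $i$ and the products of the $k+1$ gates with functions of $j$. This gives rank at most $k^2+(k+1)k\le3k^2$ for $k^3$ labels. Small changes of the parameters preserve the gates, the signs and liveness. This proves the first lower bound of Theorem 1, on an open set of parameters.

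**Cancelling the backpropagated signal:** A *circuit* of height $H$ consists of ReLU units in $H$ levels, each reading an affine function of the inputs and of units at lower levels. Its output $g$ is affine in the inputs and all units.

**Lemma 5.1.** *Suppose a circuit has $N$ units and height $H$, and neither $g$ nor any pre-activation vanishes at a point of $Z$. Then some live network with $H+1$ hidden layers has the signs of $g$ on $Z$ and rank at most $2(N+n_0+1)$.*

*Proof.* Let $M$ be large. Place the circuit in the first $H$ layers, carrying earlier quantities $h$ forward through always-active neurons $\sigma(h+M)$. Carry $x_1+M$ through all $H+1$ layers along a separate chain. Put $\sigma(Mg+1)$ and $\sigma(Mg)$ in layer $H+1$, and set
$$F=2\sigma(Mg+1)-2\sigma(Mg)-1+\epsilon(x_1+M).$$
If $M|g|>1$ on $Z$ and $\epsilon>0$ is small, then $F$ has the signs of $g$.

The two new neurons share the gate $s=\mathbf 1[g>0]$, so their contributions to $\partial F/\partial g$ cancel. Hence $\nabla_xF=\epsilon e_1$ on $Z$, and every $\Delta^\ell$ lies in $\operatorname{span}\{1,s\}$. Let $G$ be spanned by $1$, the inputs and the units of the circuit. Then (1) gives $V\subseteq G+sG$. $\square$

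**Two hidden layers:** Let $Z=\{(e_i,e_j):i,j\le n\}$. For numbers $t_{ij}\in(0,1)$, the function
$$T=\sum_{j=1}^n\sigma\Big(x'_j-1+\sum_it_{ij}x_i\Big)$$
equals $t_{ij}$ at $(e_i,e_j)$. Take $t_{ij}=\frac12+\frac14y_{ij}$ and $g=T-\frac12$. Lemma 5.1 fits $n^2$ labels at rank at most $6n+2$.

**More layers:** Add a third one-hot feature $x''$ with $q\le n$ values, and encode the labels as bits $\beta_{ijk}$. Take $t_{ij}=2^{-q-1}+\sum_{k\le q}2^{-k}\beta_{ijk}$. With $M=2^{q+2}$ and $T_1=T$, extract the bits by
$$\beta_k=\sigma\big(M(T_k-\tfrac12)+1\big)-\sigma\big(M(T_k-\tfrac12)\big),\qquad T_{k+1}=2T_k-\beta_k .$$
This is exact on $Z$ because $|T_k-\frac12|\ge2^{-q-1}$. The output $g=\sum_k\sigma(\beta_k+x''_k-\frac32)-\frac14$ has the required signs.

The circuit has $n+3q$ units, $2n+q$ inputs and height $q+2$. Lemma 5.1 therefore fits $n^2q$ labels with $q+3$ hidden layers and rank at most $14n+2$. Use $q=\min\{L-3,n\}$ for $L\ge4$, and the previous construction for $L=2,3$. This completes the proof of Theorem 1. Both deep constructions survive small perturbations of the batch, so Proposition 4.1 does not extend to two hidden layers.

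**Liveness cannot be dropped:** Let $Z$ be any labeled subset of the unit sphere. For small $\epsilon>0$ put
$$F(x)=\sigma\Big(1-\frac2\epsilon\sum_{u\in Z:\,y_u=-1}\sigma\big(\langle u,x\rangle-1+\epsilon\big)\Big)-\frac12 .$$
Then $F=y/2$ on $Z$. The first layer is inactive at every positive point, and the second is inactive at every negative point. The Jacobian therefore has at most two distinct rows. This remains true for all nearby parameters.

## 6 CONCLUSIONS

For live networks, the rank of the empirical NTK bounds the complexity of the labels that have been fitted, but it does not act as a parameter count. The sharp exponents are $3/2$, $2$ and $3$, according to depth.

Two gaps remain. When $L$ grows with $r$ but stays below it, the bounds of Theorem 1 differ by a factor of order $\min\{L,r/L\}\log r$. Also, the deep lower bounds use an exact cancellation, so we have not determined the deep exponents for generic parameters. Our results concern exact rank and labels on the batch. They make no claim about numerical rank or about the test error of the given network.

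## A THE UPPER BOUND FOR ONE HIDDEN LAYER

Here *generic* means outside a proper algebraic subset. Finitely many generic conditions can be met simultaneously.

**Lemma A.1.** *Let $S,E\subseteq\mathbb R^Z$ be subspaces with $\dim SE\le\rho$. Suppose that*
$$\dim SE-\dim SE'\le\lambda(\dim E-\dim E')$$
*for all subspaces $E'\subseteq E$. If $K>(\lambda+1)\log\rho$, then $SE=\sum_{i\le K}\tau_iE$ for generic $\tau\in S^K$.*

*Proof.* Let $U\subseteq SE$ have codimension $D$. Choose $\tau\in S$ so that multiplication by $\tau$, as a map $M_\tau:E\to SE/U$, has the largest possible rank $k$. Put $E'=\ker M_\tau$.

Following Flanders, we show that $SE'\subseteq U+\tau E$. Otherwise there are $e\in E'$ and $\tau'\in S$ with $M_{\tau'}e\notin\operatorname{im}M_\tau$. Choose $e_1,\dots,e_k$ with independent images under $M_\tau$. For small $t\neq0$, the images of $e_1,\dots,e_k,e/t$ under $M_{\tau+t\tau'}$ are independent, contradicting maximality.

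The hypothesis now gives $D-k\le\lambda k$. Replacing $U$ by $U+\tau E$ therefore multiplies its codimension by at most $1-1/(\lambda+1)$. Starting from $U=0$, the codimension is below $1$ after $K$ steps. Since one tuple spans $SE$, a generic tuple does. $\square$

**Proposition A.2.** *Let $|Z|\le m$ and $2\le\rho\le2m$. Fix a subspace $A\subseteq\mathbb R^Z$ with $1\in A$ and $\dim A\le\rho$. Let $S$ range over spans of gates $s_j=\mathbf 1[w_j>0]$, with $w_j\in A$, subject to $\dim SA\le\rho$. The functions $f\in SA$ have, in total, at most $\exp O(\rho^{3/2}\log\rho\log m)$ sign vectors.*

*Proof.* Choose one pair $(S,f)$ for each sign vector, so that only finitely many pairs are considered. Take the gates $s_1,\dots,s_t$ to be independent. Then $t\le\rho$, since $S\subseteq SA$.

*Step 1: a few mixtures of gates suffice.* Choose a subspace $B\subseteq A$ minimizing
$$\dim SB+\sqrt\rho\,\operatorname{codim}_AB .$$
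Comparison with $A$ shows that $c:=\operatorname{codim}_AB\le\sqrt\rho$. Comparison with subspaces of $B$ shows that $B$ satisfies the hypothesis of Lemma A.1 with $\lambda=\sqrt\rho$.

For $x\in Z$ let $B_x=\{b\in B:b(x)=0\}$. If $E'\subsetneq B_x$, then
$$\dim SB_x-\dim SE'\le\sqrt\rho\,(\dim B-\dim E')\le2\sqrt\rho\,(\dim B_x-\dim E').$$
So $B_x$ satisfies the hypothesis with $\lambda=2\sqrt\rho$. Take one generic tuple of length $\lfloor(2\sqrt\rho+1)\log\rho\rfloor+1$ that works for $B$ and every $B_x$.

Modulo $SB$, the function $f$ is a sum of $c$ products of an element of $S$ and an element of $A$. Append these $c$ elements of $S$ to the tuple. We obtain $\tau\in S^K$, with $K=O(\sqrt\rho\log\rho)$, such that
$$f=\sum_{i\le K}h_i\tau_i\quad\text{for some }h\in A^K .$$
Moreover, the map $\pi:B^K\to SB$ given by $\pi(n)=\sum_in_i\tau_i$ is onto, and $\pi(B_x^K)=SB_x$ for all $x$. Put $N=\ker\pi$.

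*Step 2: record each gate on a small subspace.* Define
$$U_j=\sum_{i\le j}s_iB,\qquad E_j=\{b\in B:s_jb\in U_{j-1}\},\qquad k_j=\dim B/E_j .$$
Then $k_j=\dim U_j-\dim U_{j-1}$, so $\sum_jk_j\le\rho$. Let $Z_j$ be the common zero set of $E_j$ in $Z$, and let $Z_0$ be that of $B$. Note that $Z_0\subseteq Z_j$.

The evaluation functionals on $A$ at points of $Z_j$ span a space of dimension at most $c+k_j$. The set $Z_j$ contains every point whose evaluation lies in this span. Thus $Z_j$ is determined by at most $c+k_j$ of its points. Given $Z_j$, Lemma 3.2 leaves at most $(8em)^{c+k_j}$ possibilities for $s_j|_{Z_j}$. Similarly, $Z_0$ is determined by at most $c$ points.

Since $\sum_j(c+k_j)\le\rho^{3/2}+\rho$, the data
$$c,\quad t,\quad Z_0,\quad (k_j,\ Z_j,\ s_j|_{Z_j})_{j\le t} \tag{3}$$
take at most $\exp O(\rho^{3/2}\log m)$ values.

*Step 3: a linear system determines $\tau(x)$.* Choose $b_0\in B$ with no zeros outside $Z_0$, and choose $n^{j}\in B^K$ with $\pi(n^{j})=s_jb_0$. We claim that, for $x\notin Z_0$, the vector $\tau(x)$ is the only solution $v\in\mathbb R^K$ of
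$$\langle n(x),v\rangle=0\quad(n\in N),\qquad \langle n^{j}(x),v\rangle=s_j(x)b_0(x)\quad(j\text{ with }x\in Z_j). \tag{4}$$

It is a solution by construction. Let $v$ solve the homogeneous system. By the first group of equations, $\Lambda(\pi(n)):=\langle n(x),v\rangle$ defines a linear functional on $SB$. It vanishes on $\pi(B_x^K)=SB_x$. Since $B_x$ is a hyperplane in $B$, the functional $\Lambda$ vanishes on $s_jB$ as soon as $\Lambda(s_jb)=0$ for one $b\in B$ with $b(x)\ne0$.

Suppose inductively that $\Lambda$ vanishes on $U_{j-1}$. If $x\in Z_j$, then $b=b_0$ works, by the second group of equations. If $x\notin Z_j$, some $b\in E_j$ has $b(x)\neq0$, and it works because $s_jb\in U_{j-1}$. Hence $\Lambda=0$. Finally, $b_0(x)v_i=\Lambda(b_0\tau_i)=0$, so $v=0$.

*Step 4: the system has few parameters.* Fix a basis of $A$. Give $B$ an echelon basis $(\beta_i)$, in which each $\beta_i$ is a basis vector of $A$ plus a combination of $c$ distinguished basis vectors. This takes at most $c\rho$ real parameters and one of $2^\rho$ discrete choices. Use it to identify $B^K$ with $\mathbb R^{(\dim A-c)K}$.

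The vector $n^j$ is evaluated only on $Z_j$, so we may change its entries by elements of $E_j$. We can therefore express them using only $k_j$ of the $\beta_i$. Over all $j$, this takes at most $K\rho$ real parameters and one of $\rho^\rho$ discrete choices.

It remains to describe enough of $N$. For each $x$, the map $n\mapsto(\pi(n),n(x))$ has rank at most $\rho+K$. Precomposing it with a generic linear map
$$Y:\mathbb R^{\rho+K}\to\mathbb R^{(\dim A-c)K}$$
does not change its image. For each $c$, fix one $Y$ that works for all $x$ and all of our finitely many pairs $(S,f)$. Then $N\cap\operatorname{im}Y$ takes the same values at each $x$ as $N$ does. These values form a subspace of $\mathbb R^K$. Hence $K$ generic elements of $N\cap\operatorname{im}Y$ can replace $N$ in (4), for all $x$ at once. They take $K(\rho+K)$ real parameters.

Finally, $h$ and $b_0$ take $(K+1)\rho$ parameters. The restriction $f|_{Z_0}$ takes $\rho$ more, because (3) determines the space $(SA)|_{Z_0}$. The total is $O(\rho^{3/2}\log\rho)$.

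Fix all discrete data. For $x\notin Z_0$, write the reduced system as $M_xv=q_x$. Its entries have degree at most $2$ in the parameters, and $M_x$ has full column rank by Step 3. So $f(x)$ has the sign of
$$h(x)^{\mathsf T}\operatorname{adj}(M_x^{\mathsf T}M_x)\,M_x^{\mathsf T}q_x ,$$
a polynomial of degree $O(K)$. On $Z_0$, the values of $f$ are linear in the parameters. Lemma 3.2 completes the count. $\square$

*Proof of Theorem 2.* Ignore neurons with zero outgoing weight. Each remaining gate satisfies $s_jA^0\subseteq V$. Let $Z_+$ be the set where some remaining gate equals $1$. Since $\sum_js_j$ has no zeros on $Z_+$, we have $\dim A^0|_{Z_+}\le r$.

Let $Z'$ consist of the points of $Z$ in the affine hull of $Z_+$. It is determined by at most $r$ points, and $F$ is constant on $Z\setminus Z'$. On $Z'$, take $A=A^0|_{Z'}$, which has dimension at most $r$. Let $S$ be spanned by the remaining gates and the gate $1$. Then $F|_{Z'}\in SA$ and $\dim SA\le2r$. Apply Proposition A.2 with $\rho=2r$. $\square$

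## B THE UPPER BOUND FOR UNRESTRICTED DEPTH

It suffices to count live networks of rank exactly $r$, where $2\le r\le m$. Fix a basis $(\xi_i)$ of $A^0$. By (2), we may assume it has at most $r$ elements.

### B.1 Candidates for a row of the Jacobian

**Lemma B.1.** *There are polynomial maps $\Phi_{x,b}:\mathbb R^P\to\mathbb R^r$, indexed by $x\in Z$ and $b\in\{0,1\}^{2r}$, that depend only on $Z$ and $r$ and have the following properties.*

*(i) Their degrees and $P$ are $O(r^2)$.*

*(ii) For each live network of rank $r$, there are $p\in\mathbb R^P$ and a basis $v_1,\dots,v_r$ of $V$ such that, for every $x$, some $\Phi_{x,b}(p)$ is a nonzero multiple of $(v_1(x),\dots,v_r(x))$.*

*Proof.* Choose nowhere-zero functions $\mu^\ell\in\Delta^\ell$. We build a list of elements of $V$ in four blocks, each padded with zeros to length $r$.

1. Start with $1$. Scan the neurons from the last layer to the first, appending $\delta_\nu=s_\nu\gamma_\nu$ whenever it is outside the current span. At that moment $\gamma_\nu$ is inside the span. This block spans $\mathcal D=\sum_\ell\Delta^\ell$.

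2. Append the functions $\mu^1\xi_i$.

3. Scan the neurons from the first layer to the last. For $\nu$ in layer $\ell$, append
$$\mu^{\ell+1}a_\nu=s_\nu\cdot\frac{\mu^{\ell+1}}{\mu^\ell}\cdot\mu^\ell z_\nu$$
whenever it is outside the current span. At that moment the span contains $\mu^\ell A^{\ell-1}$, and hence $\mu^\ell z_\nu$.

4. Append a basis $v_1,\dots,v_r$ of $V$ made of products $\delta a=(\delta/\mu^{\ell+1})\cdot\mu^{\ell+1}a$, with $\delta\in\Delta^{\ell+1}$ and $a\in A^\ell$.

Each entry of the last two blocks is a combination of earlier entries, multiplied by a ratio of elements of $\mathcal D$ with nowhere-zero denominator, and possibly by a gate. Padding entries use the denominator $1$.

Let $p$ list the $O(r^2)$ coefficients of all the combinations used. Let $b$ list the values at $x$ of the at most $2r$ gates used. Given $x$ and $b$, the entries of the first two blocks are polynomials in $p$ of degree $O(r)$. By induction, the $k$th entry of the last two blocks, multiplied by the first $k$ denominators, is a polynomial of degree $O(kr)$. Define $\Phi_{x,b}$ to be the last block multiplied by all $2r$ denominators. $\square$

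Fix a network, and use this basis to identify $V^*$ with $\mathbb R^r$. The functionals $\Phi_{x,b}(p)$, indexed by $b$, are the *candidates at $x$*. A candidate is *true* if it is a nonzero multiple of evaluation at $x$.

### B.2 Three tests

**Test 1.** Require that $\psi(\mu^1)\ne0$, and that $\psi$ satisfy every homogeneous quadratic equation satisfied by all evaluations at points of $Z$.

Put $\bar\delta_\nu=\gamma_\nu-\delta_\nu=(1-s_\nu)\gamma_\nu$. A candidate passing Test 1 satisfies
$$\psi(\delta_\nu)\,\psi(\bar\delta_\nu)=0. \tag{5}$$
If it vanished on $\Delta^{\ell+1}$, then (5) would make it vanish on $\Delta^\ell$, and eventually on $\mu^1$. So it is nonzero on every $\Delta^\ell$.

It also satisfies $\psi(\delta a)\psi(\delta')=\psi(\delta'a)\psi(\delta)$ for $\delta,\delta'\in\Delta^{\ell+1}$ and $a\in A^\ell$. Hence there is a unique linear functional $\psi^\ell$ on $A^\ell$ with
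$$\psi(\delta a)=\psi(\delta)\,\psi^\ell(a)\qquad(\delta\in\Delta^{\ell+1},\ a\in A^\ell), \tag{6}$$
and $\psi^\ell(1)=1$. For $\nu$ in layer $\ell$, write
$$a_\nu[\psi]=\psi^\ell(a_\nu),\qquad z_\nu[\psi]=\psi^{\ell-1}(z_\nu).$$
For a true candidate these are $a_\nu(x)$ and $z_\nu(x)$.

There are finitely many candidates, so we can choose $\eta^\ell\in\Delta^\ell$ on which no candidate passing Test 1 vanishes. Then $\psi^\ell(a)=\psi(\eta^{\ell+1}a)/\psi(\eta^{\ell+1})$. Consequently the equation
$$a_\nu[\psi]=\sigma(z_\nu[\psi]) \tag{7}$$
is decided by the signs of three polynomials of bounded degree in $\psi$ and the $4r$ coordinates of $\eta^\ell$, $\eta^{\ell+1}$, $\eta^\ell z_\nu$ and $\eta^{\ell+1}a_\nu$. These polynomials test $z_\nu[\psi]>0$, $a_\nu[\psi]=0$ and $a_\nu[\psi]=z_\nu[\psi]$.

Order the hidden neurons layer by layer. For $\nu$ in layer $\ell$, put
$$V_\nu=\sum_{k<\ell}\Delta^{k+1}A^k+\Delta^{\ell+1}\operatorname{span}\{1,\ a_\kappa:\kappa<\nu\text{ in layer }\ell\}.$$
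These nonzero subspaces of $V$ increase with $\nu$. A *phase* is a maximal interval of neurons on which $V_\nu$ is constant. Say that $\nu$ *grows* if $\Delta^{\ell+1}a_\nu\not\subseteq V_\nu$. There are at most $r$ phases and at most $r$ growing neurons.

**Test 2.** Require that $\psi^0(\xi_i)=\xi_i(x)$ for all $i$, and that (7) hold for every growing neuron.

Let $(\psi,\chi)$ be an ordered pair of candidates at the same point, both passing Tests 1 and 2. They *differ* at $\nu$ if $a_\nu[\psi]\neq a_\nu[\chi]$. They *conflict* at $\nu$ if $\psi(\delta_\nu)\chi(\bar\delta_\nu)\ne0$. If they differ at no neuron in the layers before that of $\nu$, then $z_\nu[\psi]=z_\nu[\chi]$.

**Test 3.** Apply the following rule to all such pairs simultaneously. Suppose the first conflict is at $\nu$, and the pair differs at no neuron of an earlier layer. Reject $\chi$ if $z_\nu[\psi]>0$, and reject $\psi$ if $z_\nu[\psi]<0$. If $z_\nu[\psi]=0$, reject one of the two, as specified in the proof of Lemma B.3.

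A *survivor* is a candidate that passes Tests 1 and 2 and is never rejected.

True candidates survive. They pass Tests 1 and 2 by definition. In Test 3, if $\psi$ is true then $\delta_\nu(x)\ne0$, so $z_\nu(x)>0$ and $\chi$ is the one rejected. If $\chi$ is true then $\bar\delta_\nu(x)\neq0$, so $z_\nu[\psi]=z_\nu(x)<0$ and $\psi$ is the one rejected.

**Lemma B.2.** *Let $I$ be a phase. Let $\mathcal C$ be a set of survivors at $x$, any two of which first differ at a neuron of $I$. Then $|\mathcal C|\le r$.*

*Proof.* Let $W$ be the common value of $V_\nu$ on $I$. We show by induction on $|\mathcal C|$ that the restrictions of the members of $\mathcal C$ to $W$ are independent. A single survivor is nonzero on $\Delta^1\subseteq W$.

Suppose $|\mathcal C|\ge2$. Let $\nu\in I$, in layer $\ell$, be the first neuron at which some pair differs. All members of $\mathcal C$ have the same $z_\nu[\psi]$. By Test 2, $\nu$ does not grow, so $\Delta^{\ell+1}a_\nu\subseteq W$.

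We first claim that if $\omega\in\operatorname{span}\mathcal C$ vanishes on $\Delta^{\ell+1}$, then it vanishes on $W$. By Test 3 and (5), no ordered pair from $\mathcal C$ conflicts in a layer up to $\ell$. So for each neuron $\kappa$ in these layers, either all of $\mathcal C$ vanishes on $\delta_\kappa$ or all of $\mathcal C$ vanishes on $\bar\delta_\kappa$. Thus $\omega(\delta_\kappa)\in\{0,\omega(\gamma_\kappa)\}$. Descending through the layers, $\omega$ vanishes on $\Delta^\ell,\dots,\Delta^1$. Now $W=V_\nu$ is spanned by products $\delta a$, with $\delta\in\Delta^{k+1}$ and $k\le\ell$, for which $\psi^k(a)$ is the same for all $\psi\in\mathcal C$. The claim follows from (6).

Partition $\mathcal C$ according to the value $t=a_\nu[\psi]$. Suppose that $\sum_t\omega_t=0$ on $W$, where $\omega_t$ is in the span of class $t$. For $\delta\in\Delta^{\ell+1}$,
$$\sum_tt\,\omega_t(\delta)=\sum_t\omega_t(\delta a_\nu)=0 .$$
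By the claim, $\sum_tt\,\omega_t=0$ on $W$. Repeating the argument gives $\sum_tt^j\omega_t=0$ on $W$ for all $j\ge0$. The Vandermonde determinant shows that each $\omega_t$ vanishes on $W$. There are at least two classes, so the induction hypothesis applies to each and finishes the proof. $\square$

### B.3 Counting

The *record* of a network consists of the indices $(x,b)$ of its survivors, the number of phases and, for each phase, the pairs of surviving indices at each point that differ at or before the end of that phase.

**Lemma B.3.** *There are at most $\exp O(r^2(r+\log m))$ records.*

*Proof.* On the finite set of candidates, one generic combination of the quadratic equations in Test 1 has the same zeros as all of them together. So Test 1 is specified by $O(r^2)$ real numbers. The same holds for Test 2, which has at most $2r$ conditions, each specified by $O(r)$ real numbers.

For Test 3, assign distinct positive integers $g(\nu)$ and $h(\nu)$ to the neurons. Make both increasing in $\nu$, with $g(\nu)<h(\kappa)$ exactly when the layer of $\nu$ is at most that of $\kappa$. For $\nu$ in layer $\ell$, put $\eta=\eta^{\ell+1}$ and define a bilinear form on $V^*$ by
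$$H_\nu(\psi,\chi)=\psi(\eta a_\nu)\chi(\eta)-\psi(\eta)\chi(\eta a_\nu).$$
On candidates passing Test 1 it equals $\psi(\eta)\chi(\eta)\big(a_\nu[\psi]-a_\nu[\chi]\big)$. So it is nonzero exactly when the pair differs at $\nu$.

For small $t>0$, define three more bilinear forms:
$$G=\sum_\nu t^{g(\nu)}\psi(\delta_\nu)\chi(\bar\delta_\nu),\qquad G'=\sum_\nu t^{g(\nu)}\psi(\delta_\nu z_\nu)\chi(\bar\delta_\nu),\qquad H=\sum_\nu t^{h(\nu)}H_\nu .$$
Each is an $r\times r$ matrix, however many neurons there are. Since there are finitely many pairs, we can take $t$ so small that the following hold for all of them.

- The hypothesis of Test 3 holds exactly when $|G|>|H|$.
- In that case, if the first conflict is at $\nu$ and $z_\nu[\psi]\ne0$, then $GG'$ has the sign of $z_\nu[\psi]$. This uses (6).
- The pair differs at or before $\nu$ exactly when $|H|>t^{h(\nu)+1/2}$.

We implement Test 3 by rejecting $\chi$ if $GG'>0$ and $\psi$ otherwise, which also settles ties. We need one threshold $t^{h(\nu)+1/2}$ for the end of each phase.

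Treat $p$, the data for Tests 1 and 2, the three matrices and the thresholds as $O(r^2)$ free variables. Given the numbers of phases and growing neurons, the record is determined by the signs of $O(rm16^r)$ fixed polynomials of degree $O(r^2)$ in these variables. Apply Lemma 3.2. $\square$

*Proof of Theorem 3.* Call $\nu$ a *key* if $H_\nu$ is outside the span of the forms $H_\kappa$ with $\kappa<\nu$. There are at most $r^2$ keys, and the first difference of any pair occurs at a key. Let $n_I$ be the number of keys in phase $I$. Fix the record and the list $(n_I)$. This list has at most $(r^2+1)^r$ possible values.

Let $\mathcal C_I(x)$ be the set of indices of survivors at $x$ that do not differ from a true candidate up to the end of $I$. We determine these sets phase by phase. Before the first phase, take all survivors.

Suppose the sets for the previous phase are known. The record partitions each into classes that agree through the end of $I$. By Lemma B.2 there are at most $r$ classes. Represent each class by its least index $b$.

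The class $\mathcal C_I(x)$ is the only one whose representative satisfies (7) at every key of $I$. Its own representative has the true values through $I$, so it satisfies (7). Any other representative $\psi$ first differs from a true candidate at some key $\nu\in I$. There $z_\nu[\psi]=z_\nu(x)$ but $a_\nu[\psi]\ne\sigma(z_\nu(x))$.

Thus all the sets $\mathcal C_I(x)$ are determined by the signs of at most $3mrn_I$ polynomials of degree $O(r^2)$ in $P+4rn_I$ variables. By Lemma 3.2, the logarithm of the number of possibilities over all phases is
$$O\Big(\sum_I(r^2+rn_I)\log m\Big)=O(r^3\log m).$$

Finally, let $\psi$ represent $\mathcal C_I(x)$ for the last phase. Then $\psi^L$ is evaluation at $x$ on $A^L$. Since $F\in A^L$, equation (6) gives $F(x)=\psi(F)/\psi(1)$. The signs of $F$ are therefore those of $m$ polynomials of degree $O(r^2)$ in $P+2r$ variables. This contributes another $O(r^2\log m)$, and Lemma B.3 completes the proof. $\square$

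## C GENERIC BATCHES

We use the matroid union theorem (Oxley, 2011) in the following form. Given vectors $s(x)$ indexed by $x\in Z$, the largest union of $k$ disjoint subsets, each indexing independent vectors, has size
$$\min_{T\subseteq Z}\Big(|Z\setminus T|+k\dim\operatorname{span}\{s(x):x\in T\}\Big).$$

*Proof of Proposition 4.1.* Let $s(x)$ list the distinct gates of the neurons with nonzero outgoing weight. By (1), the tensors $s(x)\otimes(1,x)$ span a space of dimension at most $r$.

Apply the matroid union theorem with $k=n_0+1$. Keep the vectors $s(x)$ fixed and move the points of the $i$th subset to the $i$th vertex of a simplex. The tensors indexed by the union are then independent. They are therefore independent for almost every placement of the points. There are finitely many families of gates on $m$ indices, so almost every batch has this property for all families at once.

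For such a batch there is a set $T$ with $|Z\setminus T|+(n_0+1)q\le r$, where $q$ gates span all the gates on $T$. Specify $Z\setminus T$, the signs of $F$ on it, and these $q$ gates. By Lemma 3.2 there are $\exp O(r\log m)$ choices. The restriction $F|_T$ then lies in a known space of dimension at most $r+1$, and Lemma 3.2 bounds its sign vectors by $\exp O(r\log m)$. $\square$
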